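\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\tg}{\mathrm{target}}
\newcommand{\tr}{\mathrm{T}}

\begin{document}

\title{Deadlock and Livelock Resolution in Time Independent of Team Size: Distributed MPC for Separated Robots without Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed model predictive control (MPC) can keep a team of robots collision-free, but the robots may block one another or circulate without arriving. Chen, Guo and Li proved that their MPC scheme has no stable deadlock under separation and non-collinearity conditions on the targets. This paper keeps their convex program, with a lower speed limit and smaller buffers, and replaces the resolution rule by a protocol that supplies virtual targets. The robots share a clock and a coordinate frame, start at rest, and move without obstacles in the plane, in space, or in a sufficiently large box. The starts, and likewise the targets, are separated by a known distance $r_s$, which may exceed the collision distance by any positive amount. Messages travel no farther than $r_s$. We prove that the program is always feasible and that all robots stop exactly at their targets within a constant factor of the optimal centralized time. Moreover, each robot stays within a fixed distance of its target after a time linear in its own travel distance. No non-collinearity condition is needed. The constants are large, but they do not depend on the number of robots.
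\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{obots} that share a workspace have to avoid each other and also reach their destinations. Distributed methods for the first task include velocity obstacles~\cite{RVO}, barrier certificates~\cite{Wang}, buffered Voronoi cells~\cite{Zhou} and model predictive control (MPC)~\cite{CGL}. Recent MPC schemes retain safety under limited sensing~\cite{Studt} and changing neighborhoods~\cite{Bodmer}.

The second task is less well understood. Robots may stop away from their targets, which is a deadlock, or move forever without settling, which is a livelock. Right-hand perturbations and detours~\cite{Wang,Zhou} are common remedies, and a provable resolution for up to three robots is given in~\cite{Grover}. For arbitrary teams, Chen, Guo and Li~\cite{CGL} introduced infinite-horizon MPC with deadlock resolution (IMPC-DR), a recursively feasible convex program with adaptive repulsive weights. Their main result \cite[Theorem~2]{CGL} excludes Lyapunov-stable deadlocks under two conditions: the targets are more than $r'_{\min}+2\epsilon$ apart, and no three have collinear horizontal projections. Here $r'_{\min}$ is an enlarged collision distance and $\epsilon$ is the width of a warning band. That theorem does not exclude unstable deadlocks or livelocks, and it gives no arrival time.

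Other distributed guarantees take different forms. The rule-based Lloyd algorithm~\cite{Boldrer} needs neither messages nor synchronization. Its convergence theorem assumes an unbounded space and places each robot asymptotically in a ball around its goal, without a time bound. The method of~\cite{Park} avoids deadlock by following a grid-based path planner, and that of~\cite{Cap} is complete when parked robots never cut off the routes of others.

Time bounds are known mainly for centralized planners. Demaine et al.~\cite{Demaine} reconfigure labeled disks in time linear in the largest travel distance when the centers are two diameters apart. They also show that $N$ touching disks may need an extra factor $\Omega(N^{1/4})$. Constant-factor guarantees at a separation of $4/3$ diameters appear in~\cite{Chinta}. Connected swarms on a grid are treated in~\cite{Fekete}, where a largely distributed implementation is sketched. We know of no published bound independent of $N$ for labeled robots that are arbitrarily close to contact and communicate only with nearby robots.

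This paper proves such a bound within the MPC framework of~\cite{CGL}. The setting is synchronous and obstacle-free, with a common frame and a known separation $r_s$ larger than the collision distance $r_{\min}$ (Assumption~\ref{as:main}). The contributions are as follows.
\begin{itemize}
\item A new resolution scheme brings every robot to rest exactly at its target. This excludes all deadlocks and livelocks.
\item The completion time is within a constant factor of the centralized optimum. Each robot reaches a fixed neighborhood of its target, and stays there, after a time linear in its own travel distance. The constants do not depend on $N$.
\item The non-collinearity condition is removed. The target separation and the communication range are both reduced to any $r_s>r_{\min}$, and the communication graph may be disconnected.
\item The result also holds between walls that are far enough apart in terms of $r_s$ and $r_{\min}$. There, the condition $r_s>r_{\min}$ cannot be relaxed.
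\end{itemize}
These statements concern the new scheme, not the right-hand rule of~\cite{CGL}.

Several ingredients have precedents. Temporary targets are used in~\cite{Zhou}, and parked robots step aside for a moving one in~\cite{Solomon}. Our jumps realize the moves of the lifting model~\cite{Bereg} by continuous motions. Tiling at the scale of the travel distance follows~\cite{Demaine}, and the permutation routing is that of~\cite{ACG}. The main work here is to obtain, by moving the robots, the information that a centralized planner is given.

Section~\ref{sec:problem} states the problem, Section~\ref{sec:solution} constructs the scheme, and Section~\ref{sec:analysis} proves the main theorem. Section~\ref{sec:scenarios} shows its limits, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

\subsection{Robot Dynamics}

There are $N$ robots in $\mathbb R^d$, $d\in\{2,3\}$. With sampling interval $h$, robot $i$ obeys
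\begin{equation}\label{eq:dyn}
\begin{gathered}
p^i(t+h)=p^i(t)+hv^i(t),\\
v^i(t+h)=v^i(t)+hu^i(t),\\
\|\Theta_vv^i\|\le v_{\max},\qquad \|\Theta_au^i\|\le a_{\max},
\end{gathered}
\end{equation}
where $\Theta_v,\Theta_a$ are positive definite. Positions are interpolated linearly between samples. The travel distances are $D^i=\|p^i(t_0)-p^i_\tg\|$, and $D=\max_iD^i$.

\subsection{Collision Avoidance}

A family of points is \emph{$r$-separated} if all pairwise distances are at least $r$. At all times the positions must be $r_{\min}$-separated, where $r_{\min}>0$, and must lie in a workspace $\mathcal W$ that contains the starts and targets.

\subsection{MPC-based Trajectory Generation}

We recall the program of~\cite{CGL}. At each step robot $i$ plans positions $p^i_1,\dots,p^i_K$, where $K\ge2$, and applies the first input. Its \emph{predetermined trajectory} $\bar p^i_1,\dots,\bar p^i_K$ is the previous plan shifted by one step, with the last point repeated. Initially $\bar p^i_k=p^i(t_0)$. For each neighbor $j$ put
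\[
\phi^{ij}_k(p)=\frac{(\bar p^i_k-\bar p^j_k)^\tr}{\|\bar p^i_k-\bar p^j_k\|}\Big(p-\frac{\bar p^i_k+\bar p^j_k}{2}\Big).
\]
Given a point $g^i$ and weights $Q_k,\rho^{ij}>0$, the robot solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min\ &\frac{Q_K}{2}\|p^i_K-g^i\|^2+\sum_{k=1}^{K-1}\frac{Q_k}{2}\|p^i_{k+1}-p^i_k\|^2\\
&\quad+\sum_j\rho^{ij}\Big(\frac{w^{ij}}{\epsilon}-\ln w^{ij}\Big)\\
\text{s.t. }&\phi^{ij}_k(p^i_k)\ge r'/2\quad(1\le k<K),\\
&\phi^{ij}_K(p^i_K)\ge r'/2+w^{ij},\quad 0<w^{ij}\le\epsilon,\\
&v^i_K=0,\quad \|v^i_k\|\le\bar v,\quad\text{and \eqref{eq:dyn} along the plan},
\end{aligned}
\end{equation}
where $r'=(r_{\min}^2+h^2\bar v^2)^{1/2}$. In~\cite{CGL}, $g^i=p^i_\tg$ and the speed limit is $v_{\max}$, which gives the buffer $r'_{\min}=(r_{\min}^2+h^2v_{\max}^2)^{1/2}$. Deadlocks are handled there by varying $\rho^{ij}$. Here the weights are fixed and $g^i$ varies.

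\subsection{Distributed Solution and Completion Time}

The robots replan synchronously in a common frame. Each knows the time, the workspace, the design parameters, and its own state and target. At each step, neighbors exchange messages of arbitrary length without loss or delay. No robot is told $N$, $D$, or the task of another robot.

For $r_s>r_{\min}$ define
\begin{equation}\label{eq:const}
\delta=1-\frac{r_{\min}}{r_s},\quad \kappa=\frac{\delta}{12},\quad m=\Big\lceil\frac4\kappa\Big\rceil,\quad \ell=\frac{8mr_s}{\kappa}.
\end{equation}

\begin{assumption}\label{as:main}
The robots know a number $r_s>r_{\min}$ such that:
\begin{enumerate}
\item they start at rest, the starts are $r_s$-separated, and the targets are $r_s$-separated;
\item robots at distance at most $r_s$ can communicate;
\item $\mathcal W$ is a product of $d$ intervals, each equal to $\mathbb R$ or compact of length at least $\ell$.
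\end{enumerate}
\end{assumption}

Messages from beyond $r_s$ are ignored. Nothing is assumed about the distance between a start and a target.

\begin{definition}[Completion Time]
The completion time is the least $t\ge0$ such that all robots are at rest at their targets from $t_0+t$ onward.
\hfill$\blacksquare$
\end{definition}

The objective is to keep~\eqref{eq:mpc} feasible and to bound the completion time. Throughout, $O(\cdot)$ hides only absolute constants.

\begin{table}[t]
\caption{Nomenclature}
\centering
\begin{tabular}{ll}
\toprule
$r_s$ & Separation of starts and of targets; message range.\\
$r_1$ & $(1-\kappa)r_s$, separation between maneuvers.\\
$r_2$ & $(1-5\kappa)r_s$, nominal separation during maneuvers.\\
$\sigma$ & Bound on the distance between consecutive waypoints.\\
$\ell$ & Lower bound on the sides of a tile.\\
$T^{(k)}$ & Tile $T$ together with $k$ layers of surrounding tiles.\\
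$n$ & Bound on the number of starts, or targets, in a tile.\\
\bottomrule
\end{tabular}
\end{table}

\section{Proposed Solution}\label{sec:solution}

The construction has five steps. We first make~\eqref{eq:mpc} follow waypoints exactly. We then move one robot through a crowd, create spare room in a tile of fixed size, and let the robots near a tile exchange data. Finally, the robots are routed between tiles. Put $r_1=(1-\kappa)r_s$ and $r_2=(1-5\kappa)r_s$. All choices are made by fixed rules, with targets serving as names, so robots holding the same data compute the same plan.

\subsection{Virtual Targets}

Set
\begin{equation}\label{eq:step}
\begin{gathered}
\lambda=\min\Big\{\kappa r_s,\frac{hv_{\max}}{\|\Theta_v\|},\frac{h^2a_{\max}}{\|\Theta_a\|}\Big\},\\
\theta=\frac{Q_1^{-1}}{\sum_{k=1}^KQ_k^{-1}},\qquad \sigma=\theta\lambda,
\end{gathered}
\end{equation}
and use $\bar v=\lambda/h$ and $\epsilon=\lambda/2$ in~\eqref{eq:mpc}. Robot $i$ follows waypoints $y^i(\tau)$, with $y^i(0)=p^i(t_0)$. At time $t=t_0+2\tau h$ it exchanges messages, chooses $y^i(\tau+1)$, and sets
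\begin{equation}\label{eq:virtual}
\begin{aligned}
g^i(t)&=y^i(\tau)+\theta^{-1}\big(y^i(\tau+1)-y^i(\tau)\big),\\
g^i(t+h)&=y^i(\tau+1).
\end{aligned}
\end{equation}
These two steps form a \emph{hop}.

\begin{lemma}\label{lem:track}
Suppose that the waypoints lie in $\mathcal W$ and that, for all $\tau$ and $i\ne j$,
\begin{equation}\label{eq:way}
\begin{aligned}
\|y^i(\tau+1)-y^i(\tau)\|&\le\sigma,\\
\|y^i(\tau)-y^j(\tau)\|&\ge r_2-\sigma .
\end{aligned}
\end{equation}
Then~\eqref{eq:mpc} is always feasible, and robot $i$ is at rest at $y^i(\tau)$ at time $t_0+2\tau h$. The robots stay in $\mathcal W$ and are always more than $r_{\min}$ apart.
\end{lemma}

\begin{proof}
Assume inductively that at $t=t_0+2\tau h$ each robot rests at $y^i(\tau)$ and has $\bar p^i_k=y^i(\tau)$ for all $k$. The segment $I^i$ from $y^i(\tau)$ to $g^i(t)$ has length at most $\lambda$ and contains $y^i(\tau+1)$.

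First omit the inequalities on positions, velocities and inputs. The point $p^i_1=p^i+hv^i$ is fixed, while $p^i_2,\dots,p^i_K$ are free and determine the inputs. The cost is strictly convex in these points and the $w^{ij}$. Its minimizer has $w^{ij}=\epsilon$ and
\[
Q_k(p^i_{k+1}-p^i_k)=Q_K(g^i-p^i_K),\qquad 1\le k<K.
\]
Thus the plan advances along the segment from $p^i_1$ to $g^i$, and $p^i_2=p^i_1+\theta(g^i-p^i_1)$. At time $t$ this gives $p^i_2=y^i(\tau+1)$. At time $t+h$ we have $p^i_1=g^i=y^i(\tau+1)$, so the plan is constant. This yields the induction hypothesis at $t+2h$.

It remains to check the omitted inequalities. In both plans all velocities, including the current one, point in one direction and have norm at most $\lambda/h$. The inputs therefore have norm at most $\lambda/h^2$, and~\eqref{eq:step} gives the bounds in~\eqref{eq:dyn}. Both $p^i_k$ and $\bar p^i_k$ lie in $I^i$, and $r_2-\sigma\ge r_{\min}+6\lambda$. Hence
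\begin{align*}
\phi^{ij}_k(p^i_k)&\ge\tfrac12\|\bar p^i_k-\bar p^j_k\|-\lambda\\
&\ge\tfrac12(r_{\min}+4\lambda)-\lambda\ge r'/2+\epsilon,
\end{align*}
because $r'\le r_{\min}+\lambda$. Finally, $\mathcal W$ is convex, and distances during the hop are at least $r_{\min}+6\lambda-2\sigma>r_{\min}$.
\end{proof}

It now suffices to design waypoints. A \emph{stage} is a joint motion in which each robot moves uniformly along a segment of length at most $18\ell$. It is executed as $\lceil18\ell/\sigma\rceil$ equal hops.

\subsection{Passing Through a Crowd}

Cut each unbounded factor of $\mathcal W$ into intervals of length $\ell$, and each factor of finite length $L$ into $\lfloor L/\ell\rfloor$ equal intervals. The intervals are half-open, except at an upper wall. Their products are the \emph{tiles}. These are congruent, have sides in $[\ell,2\ell)$, and are indexed by a box in $\mathbb Z^d$. Let $T^{(k)}$ be the union of the tiles whose indices differ from that of $T$ by at most $k$ in every coordinate.

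Let $U=T^{(k)}$ with $k\in\{1,2\}$, and let $U^+=T^{(k+1)}$. Write the closure of $U$ as $\prod_a[\alpha_a,\beta_a]$; its diameter is less than $18\ell$. The cutoff
\[
\chi_U(x)=\min\{1,\max\{0,\,2-2\operatorname{dist}(x,U)/\ell\}\}
\]
is $(2/\ell)$-Lipschitz, equals $1$ within $\ell/2$ of $U$, and vanishes on $\mathcal W\setminus U^+$.

Consider an $r_1$-separated configuration and points $z,y\in U$. The \emph{runner} is the robot of $U$ within $\kappa r_s$ of $z$, if there is one. There is at most one. The other robots open two gaps, one through $z$ and one through $y$, in which the runner travels. Put $\zeta_1=y_1$, $\zeta_2=z_2$ and, for $a=1,2$,
\[
\gamma_a=\frac{\alpha_a+\beta_a}{2},\qquad \mu_a=\frac{2r_2}{\beta_a-\alpha_a}\le\frac{2r_s}{\ell}.
\]
Let $c_a(x)=\beta_a$ if $x_a\ge\zeta_a$, and $c_a(x)=\alpha_a$ otherwise. For parameters $q\in U$ and $s_1,s_2\in[0,1]$, a non-runner that began at $x$ is placed at
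\begin{equation}\label{eq:field}
x+\chi_U(x)\sum_{a=1}^2s_a\mu_a\big(c_a(x)-x_a\big)\mathbf e_a,
\end{equation}
where $\mathbf e_a$ is the $a$-th unit vector. The runner is placed at
\begin{equation}\label{eq:runner}
q+\sum_{a=1}^2s_a\mu_a(\gamma_a-\zeta_a)\mathbf e_a .
\end{equation}
Let $x^0$ be the runner's initial position, and let $y'$ be $y$ with its second coordinate replaced by $z_2$. The \emph{passage} from $z$ to $y$ consists of seven stages, in which $(q,s_1,s_2)$ moves linearly through
\begin{multline*}
(x^0,0,0)\to(z,0,0)\to(z,0,1)\to(y',0,1)\\
\to(y',1,1)\to(y',1,0)\to(y,1,0)\to(y,0,0).
\end{multline*}
Each robot can compute its motion from $U,z,y$ and its own position.

\begin{lemma}\label{lem:pass}
In a passage only robots of $U^+$ move, and they stay in its closure. Moreover:
\begin{enumerate}
\item[(a)] The robots are $r_2$-separated during the first six stages.
\item[(b)] After stage six, the runner is within $r_s$ of any other robot that began within $\kappa r_s$ of $y$, whether that robot has followed~\eqref{eq:field} or stood still.
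\item[(c)] If $y$ is at distance at least $r_1$ from the initial positions of all non-runners, then stage seven is $r_2$-separated too.
\end{enumerate}
\end{lemma}

\begin{proof}
In~\eqref{eq:field} each coordinate that changes moves part of the way toward $\alpha_a$ or $\beta_a$. Whenever $s_a>0$ we have $q_a=\zeta_a$, so the runner stays in the closure of $U$. This proves the first assertion.

(a) For two non-runners apply Lemma~\ref{lem:deform} of Appendix~\ref{app:deform} to each term of~\eqref{eq:field}. The attractor of $x$ is $x$ with its $a$-th coordinate replaced by $c_a(x)$. The monotonicity hypothesis holds because $c_a$ is nondecreasing in $x_a$. Where $\chi_U>0$ we have $|c_a(x)-x_a|\le\beta_a-\alpha_a$, so we may take $A=2r_s$. The two terms together shrink distances by at most the fraction $12r_s/\ell\le\kappa$, and $(1-\kappa)r_1\ge r_2$.

Now compare the runner with a robot that began at $x$. In stage one their distance is at least $(1-2\kappa)r_s$. In stage two Lemma~\ref{lem:deform} applies again, with the attractor of $z$ obtained by replacing $z_2$ by $\gamma_2$. Indeed, $(c_2(x)-\gamma_2)(x_2-z_2)\ge0$. The distance is thus at least $(1-\kappa)(1-2\kappa)r_s\ge r_2$.

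In each of stages three to six there is an $a$ with $s_a=1$ and $q_a=\zeta_a$. If $\chi_U(x)=1$, the $a$-th coordinates of the two robots differ by
\begin{equation}\label{eq:gap}
(1-\mu_a)(x_a-\zeta_a)+\mu_a\big(c_a(x)-\gamma_a\big).
\end{equation}
The two terms do not have opposite signs, and the second has modulus $r_2$. If $\chi_U(x)<1$, the robot began more than $\ell/2$ from $U$ and is displaced by at most $4r_s$. It is therefore more than $r_2$ from the runner.

(b) After stage six the runner is within $r_2$ of $y$. A robot that stood still is then within $r_2+\kappa r_s\le r_s$ of it. For a robot that followed~\eqref{eq:field}, the same bound follows from~\eqref{eq:gap} with $a=1$.

(c) Repeat the argument for stage two with $y$ and $a=1$.
\end{proof}

In case (c) the runner ends at $y$ and all other robots are restored. We call this a \emph{jump} to $y$.

\subsection{Packing a Tile}

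Fix a tile and measure the first coordinate from its lower face. Divide the tile along this axis into $m$ slabs of equal width $\omega\ge8r_s/\kappa$. Fix an $r_s$-separated subset $\Pi$ of a closed slab with the largest possible cardinality $\nu$. Clearly $\nu\ge5$. Put $n=m\nu$. Every tile contains at most $n$ starts and at most $n$ targets, and a volume bound gives
\begin{equation}\label{eq:n}
n=O\big((\ell/r_s)^d\big)=O(\delta^{-2d}).
\end{equation}
Since $\kappa m\omega/4\ge\max\{\omega,2mr_s\}$, we have
\begin{equation}\label{eq:room}
\kappa m\omega/2\ge\omega+(m+2)r_s.
\end{equation}

For $k=1,\dots,m+1$, let \emph{bay} $k$ be a copy of the slab scaled by $1-\kappa$. It is centered in the tile along the other axes, and its upper end along the first axis is
\[
b_k=k\big((1-\kappa)\omega+r_s\big).
\]
Consecutive bays are $r_s$ apart, and~\eqref{eq:room} gives $b_{m+1}\le m\omega-r_s$. The scaled copies of $\Pi$ in the bays form the \emph{slots}. There are $n+\nu\ge n+5$ slots. They are $r_1$-separated and lie at least $r_s$ from the boundary of the tile.

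\begin{definition}[Rest Configuration]
In a rest configuration every tile holds at most $n+4$ robots and is marked \emph{packed} or \emph{loose}. The robots of packed tiles occupy distinct slots. The robots of all loose tiles together are $r_s$-separated. Each robot stores the mark of its tile, and empty tiles count as packed.
\hfill$\blacksquare$
\end{definition}

A rest configuration is $r_1$-separated. The initial configuration is a rest configuration with all robots loose.

\begin{lemma}\label{lem:pack}
From a rest configuration, either of the following can be done in $O(n)$ stages that are $r_2$-separated:
\begin{enumerate}
\item[(a)] pack a loose tile $T'\subset T^{(1)}$;
\item[(b)] unpack a packed tile $T$, placing its robots at their targets, provided that these targets lie in $T$ and all loose robots are at their targets.
\end{enumerate}
The motion is confined to the closure of $T^{(2)}$, and the robots of all other tiles end where they began.
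\end{lemma}

\begin{proof}
(a) Let $c(x)$ be the center of the tile containing $x$, and define $\chi_{T'}$ as above. In one stage move every loose robot from $x$ to $x+\kappa\chi_{T'}(x)(c(x)-x)$. Each coordinate of $c$ is a nondecreasing function of the same coordinate of $x$. Lemma~\ref{lem:deform}, with $A=\sqrt3\kappa\ell$, shows that distances between loose robots shrink by at most the fraction $(1+2\sqrt3)\kappa\le5\kappa$. Loose robots stay in their tiles, and hence at least $r_s$ from packed robots.

The robots of $T'$ have now been contracted by the factor $1-\kappa$. They are at least $\kappa\ell/2\ge r_s$ from the boundary of $T'$. Hold them fixed while the other robots retrace their motion. The resulting configuration is $r_1$-separated.

For $k=1,\dots,m$, let the at most $\nu$ robots that came from slab $k$ jump, one at a time, to slots of bay $k$, using $U=T^{(1)}$. The robots still waiting have first coordinate at least
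\[
\kappa m\omega/2+(k-1)(1-\kappa)\omega\ge b_k+r_s,
\]
by~\eqref{eq:room}. So Lemma~\ref{lem:pass}(c) applies to every jump.

(b) The desired configuration is a rest configuration. Applying (a) to it would put the robots of $T$ on certain slots. Bring each robot to its slot by a jump, first moving any other occupant to a free slot. This takes at most $2n$ jumps. Then run the motion of (a) backward.
\end{proof}

\subsection{Meetings and Rounds}

These maneuvers require the robots of $U=T^{(2)}$ to share their data, although they may be out of range of one another. Also, robots that have finished must eventually stop moving. Call a robot \emph{idle} if it is loose and at its target, and \emph{active} otherwise. A \emph{meeting} at $T$ is started by the active robots of $U$, which recruit the others by contact.

Fix $Z\subset U$ such that every point of $U$ is within $\kappa r_s$ of $Z$ and $|Z|=O(\delta^{-3d})$. A meeting consists of $7^d(n+4)$ \emph{sweeps}. Each sweep contains one \emph{visit} for every pair $(z,y)\in Z^2$, in a fixed order. Initially the active robots of $U$ are \emph{enrolled}.

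In a visit, the enrolled robots attempt the first six stages of the passage from $z$ to $y$. The unenrolled robots of $U^+$ are \emph{stalled} from the beginning of the visit. Robots outside $U^+$ take no part. At each waypoint, including the first and last, the robots of $U^+$ announce their status and then apply two rules:
\begin{itemize}
\item An enrolled robot that hears a stalled robot becomes stalled for the rest of the attempt. Stalled robots do not move.
\item An unenrolled robot that hears an enrolled robot becomes enrolled from the next visit onward.
\end{itemize}
Robots in range also exchange their rest positions, marks, targets and memories. After the attempt, every robot replays its actual hops in reverse order, waiting hops included. This ends the visit.

\begin{lemma}\label{lem:meet}
A meeting started from a rest configuration satisfies~\eqref{eq:way}, takes $O(\delta^{-8d})$ stages, and restores all positions. If $U$ contains no active robot, nobody moves. Otherwise every robot of $U$ learns the data of all robots of $U$.
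\end{lemma}

\begin{proof}
Consider two robots and one hop of an attempt. Suppose that neither was stalled before the preceding exchange. Then both are on the passage and are at least $r_2$ apart. Either both complete the hop or at most one moves, so they end at least $r_2-\sigma$ apart. Suppose instead that one was stalled. The other can move only if their distance exceeds $r_s$. So the distance is unchanged or remains above $r_s-\sigma$. By induction~\eqref{eq:way} holds during the attempt. The replay passes through the same configurations.

Suppose that some robot is initially enrolled. There are at most $7^d(n+4)$ robots in $U^+$, so in some sweep nobody is recruited. No enrolled robot stalls in that sweep: the first to do so in a visit would have heard, and thus recruited, an unenrolled robot.

In this sweep each enrolled robot of $U$ is the runner for some $z$, and it completes the visits $(z,y)$ for all $y\in Z$. By Lemma~\ref{lem:pass}(b) it comes within range of every other robot of $U$. As nobody is recruited, all robots of $U$ are already enrolled. Hence every two of them exchange data. The number of stages is $12\cdot7^d(n+4)|Z|^2=O(\delta^{-8d})$.
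\end{proof}

A \emph{round} gives one \emph{turn} to each of the $8^d$ classes of tile indices modulo $8$. In a turn, every tile $T$ of the class holds a meeting and then performs an action determined by the type of the round.
\begin{itemize}
\item \emph{Opening:} pack $T$ if it contains a robot that is not at its target.
\item \emph{Transport:} if $T$ is packed, the robots that began the round in $T$ pool their memories. Selected ones jump to free slots of face-adjacent tiles, using $U=T^{(1)}$. A receiving tile is packed first if it is loose.
\item \emph{Closing:} unpack $T$ if it is packed and the targets of all its robots lie in $T$.
\end{itemize}
A transport round is \emph{admissible} if, for each tile, the initial number of robots plus the number of arrivals is at most $n+4$. Meetings and actions are padded with waiting to fixed durations, so the clock determines the schedule.

\begin{lemma}\label{lem:round}
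Perform one opening round, followed by any sequence of closing rounds and admissible transport rounds. Then every turn ends in a rest configuration, and the waypoints lie in $\mathcal W$ and satisfy~\eqref{eq:way}. Each round takes time $O(\delta^{-8d}\ell h/\sigma)$. During a turn, each robot stays within $25\ell$ of every point of the tile in which it began the turn.
\end{lemma}

\begin{proof}
The meeting and action at $T$ are confined to the closure of $T^{(3)}$, whose diameter is below $14\sqrt3\,\ell<25\ell$. For different tiles of one class these regions are at least $\ell$ apart, so they can be analyzed separately.

An action is needed only if $T$ contains an active robot. By Lemma~\ref{lem:meet}, all robots of $T^{(2)}$ can then compute it, and no other robot has to move. During the opening round the loose robots rest at their starts, and afterward they rest at their targets. Thus they are $r_s$-separated, and Lemma~\ref{lem:pack} applies. Admissibility supplies the free slots. An action takes $O(n)$ stages, and a stage takes time $O(\ell h/\sigma)$.
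\end{proof}

\subsection{Routing Between Tiles}

Routing proceeds in \emph{phases} $S=1,2,4,\dots$. In phase $S$, cut each axis of the tile grid at those multiples of $S$ that have at least $S$ tiles on both sides. The resulting boxes are the \emph{cells}, and $|C|$ is the number of tiles in a cell $C$. Each cell lies in a cell of the next phase. Its sides are shorter than $2S$ tiles, and at least $S$ tiles long along any axis on which it is bounded by a cut.

For $e\in\{0,1\}^d$, keep on axis $a$ only the cuts $jS$ with $j\equiv e_a\pmod2$. The resulting boxes are the \emph{$e$-blocks}. They are unions of cells, with sides shorter than $4S$ tiles.

A robot is \emph{home} if it is in the tile of its target. Let $\Delta^i$ be the maximum-norm distance between the indices of its start and target tiles, so that $\Delta^i\le D^i/\ell+1$. Robot $i$ is \emph{short} in phase $S$ if
\begin{equation}\label{eq:short}
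2dn\Delta^i\le S.
\end{equation}

An \emph{operation} on a block $B$ transfers only the robots of $B$ that are not home when it begins. These are called \emph{pending} throughout the operation. They are always packed, because closing rounds will occur only between operations. The \emph{record} of a pending robot consists of its start, its target, its current tile, and the number of non-pending robots in that tile.

\begin{lemma}\label{lem:gather}
Suppose that each tile of $B$ holds at most $n+1$ robots. In $8dS+1$ admissible transport rounds, every pending robot of $B$ can learn all their records and return to its tile.
\end{lemma}

\begin{proof}
Root $B$ at its lowest corner. The parent of any other tile is obtained by decreasing by one its first index that is not minimal. Each tile has at most $d$ children and depth at most $H=4dS$. The records are formed at the first pooling.

For $k=H,\dots,1$, use one round in which each tile of depth $k$ that contains pending robots sends one of them to its parent. By induction, a non-root tile whose subtree initially held a pending robot does send one, and this robot knows all records of the subtree. Pooling at the root therefore gives the full list.

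Undo these moves in reverse order in $H$ rounds, and add one round without moves. By induction on depth, each tile that sent a robot gets it back with the full list. The list is pooled before any robot leaves that tile. No tile ever has more than $d$ extra robots, arrivals included, and $n+1+d\le n+4$.
\end{proof}

Once they share the records, the pending robots can be moved to any tiles of $B$ in $20(n+1)S$ admissible transport rounds, provided that every tile holds at most $n+1$ robots before and after. This is Lemma~\ref{lem:route} in Appendix~\ref{app:route}.

The remaining difficulty is that a tile without pending robots contributes no record, so its free capacity is unknown. Call a cell $C$ \emph{crowded} if it holds at least $|C|$ pending robots. A crowded cell has enough of them to inspect every tile, while any other cell needs only one spare place per tile. The operation on $B$ therefore has two steps.
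\begin{enumerate}
\item \emph{Survey.} Share the records. Within each crowded cell, send one pending robot to every tile that has none, leaving at least one in every other tile.
\item \emph{Delivery.} Share the updated records. Send each short pending robot whose target is in $B$ to its target tile. Keep every other pending robot in its cell. In a crowded cell, distribute these robots so that no tile holds more than $n+1$ robots in total. In any other cell, put them in distinct tiles.
\end{enumerate}

\begin{lemma}\label{lem:inv}
After the opening round, let operations be performed with nondecreasing $S$. Each is well defined and takes $O(nS)$ admissible transport rounds. Between operations:
\begin{enumerate}
\item[(a)] every tile holds at most $n+1$ robots;
\item[(b)] every robot outside the cell of its start is home and short.
\end{enumerate}
\end{lemma}

\begin{proof}
Both properties hold initially. They survive an increase of $S$, since the cells are nested and short robots remain short. The survey keeps robots in their cells. A tile that receives a robot in the survey previously held only home robots, of which there are at most $n$. So the survey preserves (a) and (b).

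In the delivery a robot changes cell only if it is short and goes home. This preserves (b), and it determines which robots end in each cell $C$. We count them. At most $n|C|$ started in $C$. Each of the others is short and home, with its start across one of the at most $2d$ cuts bounding $C$. By~\eqref{eq:short}, its target lies in the $\lfloor S/(2dn)\rfloor$ layers of tiles next to that cut. For one cut these layers contain at most $|C|/(2dn)$ tiles. Each tile has at most $n$ targets, so there are at most $|C|$ such robots. Hence at most $(n+1)|C|$ robots end in $C$.

The non-pending and delivered robots number at most $n$ per tile, since they are home. In a crowded cell the survey has revealed these numbers for every tile, and the count above shows that the remaining robots fit. In any other cell fewer than $|C|$ robots remain, so distinct tiles exist and (a) holds again. Lemmas~\ref{lem:gather} and~\ref{lem:route} implement both steps.
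\end{proof}

\subsection{The Complete Algorithm}

Algorithm~\ref{alg:main} gives the schedule. Every operation of phase $S$ is padded to the same number of rounds, and every hop is executed through~\eqref{eq:virtual} and~\eqref{eq:mpc}. No termination test is needed, because motion ceases once all robots are idle.

\begin{algorithm}[t]
\caption{Resolution by virtual targets}\label{alg:main}
\KwIn{own start and target, $r_s$, $\mathcal W$}
perform an opening round\;
\For{$S=1,2,4,\dots$}{
 \For{$e\in\{0,1\}^d$}{
  perform the survey in all $e$-blocks concurrently\;
  perform the delivery in all $e$-blocks concurrently\;
  perform a closing round\;
 }
}
\end{algorithm}

\section{Property Analyses}\label{sec:analysis}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. In the model of Section~\ref{sec:problem}, let Assumption~\ref{as:main} hold, and put
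\[
\Gamma=C_0\,\delta^{-12d}\,h/\sigma .
\]
Then, for every $N$, Algorithm~\ref{alg:main} satisfies the following.
\begin{enumerate}
\item[(i)] Program~\eqref{eq:mpc} is feasible for every robot at every step. The robots stay in $\mathcal W$ and are more than $r_{\min}$ apart at all times.
\item[(ii)] Robot $i$ is within $25\ell$ of its target for all $t\ge t_0+\Gamma(D^i+\ell)$.
\item[(iii)] The completion time is at most $\Gamma(D+\ell)$. In particular, no deadlock or livelock occurs.
\end{enumerate}
\end{theorem}

\begin{proof}
All transport rounds are admissible by Lemma~\ref{lem:inv}. Lemmas~\ref{lem:round} and~\ref{lem:track} then give (i).

Let $S_i$ be the first phase in which robot $i$ is short. By~\eqref{eq:short},
\[
S_i\le4dn(D^i/\ell+1).
\]
Since $\Delta^i\le S_i$, at most one cut of this phase on each axis separates its start and target tiles. For some $e$ all these cuts are discarded, so its start and target cells lie in one $e$-block. If the robot is not home when this operation begins, it is in its start cell by Lemma~\ref{lem:inv}(b), and it is delivered. A robot that is home between operations is never pending again. So robot $i$ begins every turn after phase $S_i$ in its target tile. By Lemma~\ref{lem:round} it stays within $25\ell$ of its target.

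The phases up to $S_i$ contain $O(nS_i)$ rounds. By~\eqref{eq:n} and Lemma~\ref{lem:round}, their duration is
\[
O\Big(n^2\Big(\frac{D^i}{\ell}+1\Big)\delta^{-8d}\frac{\ell h}{\sigma}\Big)
=O\Big(\delta^{-12d}\frac h\sigma(D^i+\ell)\Big).
\]
This proves (ii).

After the last operation of phase $\max_iS_i$, all robots are home. The following closing round unpacks every occupied packed tile, so all robots are idle. By Lemma~\ref{lem:meet} no later meeting moves a robot, and no action is required. All later waypoints equal the targets, which proves (iii).
\end{proof}

\begin{corollary}\label{cor:opt}
Under the hypotheses of Theorem~\ref{thm:main}, let $t^*$ be the least completion time of any collision-free solution of~\eqref{eq:dyn} in $\mathcal W$, centralized or not. Put $\hat v=v_{\max}\|\Theta_v^{-1}\|$. Algorithm~\ref{alg:main} completes within $\Gamma(\hat v+\ell/h)\,t^*$.
\end{corollary}

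\begin{proof}
If $D=0$, all robots are idle and nobody moves. Otherwise $t^*\ge\max\{h,D/\hat v\}$, because $\hat v$ bounds the speed. Apply Theorem~\ref{thm:main}(iii).
\end{proof}

The next statement compares the hypotheses with those of~\cite{CGL}.

\begin{corollary}\label{cor:source}
Let $\mathcal W=\mathbb R^d$. Suppose that the robots start at rest, the program of~\cite{CGL} is initially feasible, the targets are $r'_{\min}$-separated, and the communication range is at least $r'_{\min}$. Then Theorem~\ref{thm:main} holds with $r_s=r'_{\min}$.
\end{corollary}

\begin{proof}
At rest, $p^i_1=\bar p^i_1=p^i(t_0)$. The constraint for $k=1$ therefore forces neighbors to be at least $r'_{\min}$ apart, and other pairs are farther apart. Since $r'_{\min}>r_{\min}$, Assumption~\ref{as:main} holds.
\end{proof}

\begin{remark}
Theorems 2 and 4 of~\cite{CGL} use target separation above $r'_{\min}+2\epsilon$ and range $2v_{\max}Kh+r'_{\min}+2\epsilon$. Corollary~\ref{cor:source} covers these cases and also allows collinear targets. The two schemes can be combined. Run IMPC-DR until a time agreed in advance, and let each robot finish its current plan. By \cite[Lemma~1]{CGL}, these plans are collision-free and their endpoints are $r'_{\min}$-separated. They end at rest, so Algorithm~\ref{alg:main} can take over from any deadlock or livelock that has formed.
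\hfill$\blacksquare$
\end{remark}

\begin{remark}
The constants are far from practical: already $\ell\ge4608\,r_s/\delta^2$. The robots move slowly, and coordination is carried by the waypoints rather than by the repulsive terms of~\eqref{eq:mpc}. Theorem~\ref{thm:main} bounds motion time under exact dynamics. It does not bound computation, which includes finding $\Pi$ offline, and a message may contain the records of a whole block.
\hfill$\blacksquare$
\end{remark}

\section{Typical Scenarios}\label{sec:scenarios}

No simulations are reported. Instead, two scenarios show analytically which restrictions in Theorem~\ref{thm:main} are unavoidable.

\subsection{Crowded Workspace}

\begin{proposition}\label{prop:jam}
Let $r_s\ge r_{\min}$ and $\delta=1-r_{\min}/r_s$, and let $L\ge1$ be an integer with $8dL^2\delta<1$. Place a robot at each point of $r_s\{0,\dots,L\}^d$ in $\mathcal W=[0,Lr_s]^d$. No continuous collision-free motion in $\mathcal W$ exchanges two robots.
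\end{proposition}

\begin{proof}
Otherwise, at some time the largest displacement equals $\mu=r_s/(4\sqrt d\,L)$. Let $f$ and $f'$ be the displacements at that time of robots that began at $x$ and $x+r_s\mathbf e_a$. From $\|r_s\mathbf e_a+f'-f\|^2\ge(1-2\delta)r_s^2$ we obtain
\[
f'_a-f_a\ge-(\delta r_s+2\mu^2/r_s).
\]
In a row along axis $a$, the first robot has $f_a\ge0$ and the last has $f_a\le0$. Summing from both ends gives $|f_a|\le L(\delta r_s+2\mu^2/r_s)$ for every robot and axis. Hence $\mu\le\sqrt d\,L\delta r_s+\mu/2<\mu$, a contradiction.
\end{proof}

Thus $r_s=r_{\min}$ admits unsolvable tasks in arbitrarily large boxes. For $r_s>r_{\min}$, the required side length must grow as $\delta\to0$. We do not claim that the value of $\ell$ in~\eqref{eq:const} is optimal.

\subsection{Narrow Passage}

Let $\mathcal W=\mathbb R^2$ and $r_s<2r_{\min}$. Put six robots at their targets on a regular hexagon of side $r_s$. Let a seventh start far away, with its target at the center. It must cross a side, and is then within $r_s/2<r_{\min}$ of a vertex. So one of the six is off its target at a time at least $t_0+(D-r_s)/\hat v$, although its own travel distance is zero. The radius in Theorem~\ref{thm:main}(ii) therefore cannot be replaced by zero, for any algorithm.

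\section{Conclusion}\label{sec:conclusion}

For synchronized robots in free space or a sufficiently large box, any known positive margin above the collision distance permits distributed navigation within a constant factor of the optimal time. The scheme uses the convex program of IMPC-DR and communicates only at the separation distance. Its guarantee holds for every team size and for collinear targets. Practical constants, disturbances, asynchronous clocks and obstacles remain to be treated.

\appendices

\section{Monotone Displacements}\label{app:deform}

Adding a monotone map to the identity does not decrease distances~\cite{Minty}. We use a version with a cutoff.

\begin{lemma}\label{lem:deform}
Let $\chi:\mathbb R^d\to[0,1]$ be $(2/\ell)$-Lipschitz, and let $\mu,A\ge0$. Let points $x,x'$ have \emph{attractors} $c,c'$ with $(c-c')^\tr(x-x')\ge0$. Suppose that $\mu\|c-x\|\le A$ if $\chi(x)>0$, and likewise for $x'$. Then $f=\mu\chi(x)(c-x)$ and $f'=\mu\chi(x')(c'-x')$ satisfy
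\[
(f-f')^\tr(x-x')\ge-(\mu+2A/\ell)\|x-x'\|^2 .
\]
Hence these displacements shrink the distance by at most the fraction $\mu+2A/\ell$. For a sum of such pairs of displacements, each scaled by a factor in $[0,1]$, the fractions add.
\end{lemma}

\begin{proof}
The claim is trivial if both cutoffs vanish. By symmetry assume $\chi(x')>0$, and write
\begin{align*}
f-f'={}&\mu\chi(x)\big[(c-c')-(x-x')\big]\\
&+\mu\big(\chi(x)-\chi(x')\big)(c'-x').
\end{align*}
The inner products of the two terms with $x-x'$ are at least $-\mu\|x-x'\|^2$ and $-(2A/\ell)\|x-x'\|^2$. The remaining claims follow by linearity and the Cauchy--Schwarz inequality.
\end{proof}

\section{Routing Within a Block}\label{app:route}

Place one token at each vertex of a connected graph $G$, and let a step exchange tokens along the edges of a matching. The routing number $\mathrm{rt}(G)$ is the least number of steps that suffices for every permutation. By~\cite{ACG}, a path with $q$ vertices has routing number at most $q$, and Cartesian products satisfy $\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$. The tile graph of a block thus has routing number at most $4(2d-1)S\le20S$.

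\begin{lemma}\label{lem:route}
Suppose that the pending robots of a block know a common list of their current and assigned tiles, all in the block. Suppose also that each tile holds at most $n+1$ robots before and after the reassignment. Then $20(n+1)S$ admissible transport rounds carry it out, without transferring any other robot.
\end{lemma}

\begin{proof}
Represent each robot that must change tile by a token with an origin and a destination. Let $M(T)$ be the larger of the numbers of tokens leaving and entering $T$. If $\eta(T)$ robots stay in $T$, then $\eta(T)+M(T)\le n+1$.

Add dummy tokens until each $T$ is the origin and the destination of exactly $M(T)$ tokens. This is possible because the two total deficits are equal. Then add $n+1-M(T)$ \emph{loop} tokens from $T$ to itself. The bipartite multigraph of origins and destinations is now $(n+1)$-regular. By K\H{o}nig's theorem~\cite{Konig} it splits into $n+1$ perfect matchings, each of which is a permutation of the tiles. Route these in succession, using one transport round per step. Robots follow their tokens, and the plan depends only on the common list.

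At each tile a permutation either uses a loop token, or removes one non-loop token and delivers another. So between permutations $T$ holds exactly $M(T)$ non-loop tokens. During a permutation it holds at most $M(T)$ waiting non-loop tokens and one token being routed, and it receives at most one token per round. Its robots and arrivals together number at most $\eta(T)+M(T)+2\le n+3$.
\end{proof}

\end{document}
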